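\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title{Exact Stability Limits and Convergence Rates\\ of the High-order Tuner under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators that run in real time must remain stable for any regressors they receive. The high-order tuner is a Nesterov-type estimator designed for this purpose, and its known stability conditions are only sufficient. In this paper, we give an explicit condition on its gains that is necessary and sufficient for exponential stability under arbitrary regressors and measurement noise. It applies to every momentum, every positive regularization weight, and every step size up to the reciprocal of the smoothness constant. Beyond the resulting boundary, a uniformly rotating regressor makes the estimates diverge. For small regularization we find the threshold with no restriction on the step size. We also obtain the exact worst-case convergence rate and the size of the residual error up to an absolute constant, on a range of gains containing the one previously studied. Finally, we show that no constant gains give acceleration against arbitrary regressors.
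\end{abstract}

\section{Introduction}
Many problems in control, filtering, and learning reduce to fitting a linear model to a stream of data. The usual tool is a normalized gradient step, whose admissible gains are known exactly. Momentum \cite{Nesterov} speeds up gradient methods on a fixed loss. With streaming data, however, the Hessian changes at every step, and gains that are safe for each Hessian separately need not be safe for the sequence.

The subject of this paper is the high-order tuner (HT) of Gaudio et al.\ \cite{Gaudio}. It has a gain $\gamma$, a momentum $1-\beta$, and a regularization weight $\mu$, and it reduces to Nesterov's method when the regressor is constant. Without noise, its stability for arbitrary regressors was proved in \cite{Gaudio} under the condition
\begin{equation}\label{eq:old}
0<\mu<1,\qquad 0<\beta<1,\qquad 0<\gamma\le\frac{\beta(2-\beta)}{16+\beta^2+\mu\frac{57\beta+1}{16\beta}}.
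\end{equation}
For $\mu=0$, Cui and Annaswamy \cite{Cui} allow $\gamma\le\beta(2-\beta)/(8+\beta^2)$, and Fisher and Annaswamy \cite{Fisher} derive an implicit sufficient condition from the same Lyapunov function. Gibson et al.\ \cite{Gibson} give sufficient conditions for a single-gradient variant on time-varying convex losses, and suggest that acceleration is incompatible with stability in that setting. Examples in which Nesterov's method is destabilized by changing curvature appear in \cite{Assran,Attia}. A momentum LMS algorithm is analyzed under stochastic excitation in \cite{Jin}.

Measurement noise was added to the HT by McDonald, Cui, Gaudio, and Annaswamy \cite{McDonald}, whose work is our starting point. Under \eqref{eq:old} they derive a drift inequality for a Lyapunov function. From it they conclude that the estimates are almost surely bounded and approach a compact set exponentially fast. The almost sure statement needs a correction, because it fails for Gaussian noise (Section~\ref{sec:bound}). What their drift inequality does give is exponential convergence to a bounded level in mean square.

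Our tools come from the theory of switched linear systems. Common quadratic Lyapunov functions for planar systems were characterized by Shorten and Narendra \cite{Shorten}, and for discrete-time pairs in \cite{Akar,Mason}. The test on products of Cayley transforms used below comes from this line of work. Such a Lyapunov function is in general not necessary for stability, although it is known to be exact for complex perturbations \cite{Hinrichsen}. We show that a rotating regressor has a similar effect. We also show that the continuum of Lyapunov inequalities for the HT, whose matrices depend quadratically on the curvature, reduces to one explicit scalar test.

The main contribution is Theorem~\ref{thm:main}. It replaces \eqref{eq:old} by a necessary and sufficient condition throughout the standard step-size range $\gamma\beta(1+\mu)\le1$. Theorem~\ref{thm:all} removes the step-size restriction when $\mu$ is small or $\beta\ge3/5$. The gain is substantial: for $\beta=0.4$ and $\mu=0.01$, condition \eqref{eq:old} requires $\gamma<0.04$, whereas every $\gamma\le2.47$ is stable. Theorem~\ref{thm:rate} determines the worst-case rate, Corollary~\ref{cor:noacc} rules out worst-case acceleration, and Theorem~\ref{thm:size} determines the residual error up to an absolute constant.

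Section~\ref{sec:problem} describes the model and gives two matrix lemmas. Section~\ref{sec:HT} recalls the algorithm and derives two tests for its error dynamics. Section~\ref{sec:stability} contains the stability and convergence theorems, and Section~\ref{sec:conclusion} concludes. The Lyapunov function is constructed in the Appendix.

\section{Problem Statement and Preliminaries}\label{sec:problem}
Let $\phi_k\in\R^N$ and $\eta_k\in\R$ be adapted to a filtration $\{\F_k\}$. As in \cite{McDonald}, the noise satisfies
\begin{equation}\label{eq:noise}
|E(\eta_{k+1}|\F_k)|\le d_{max},\qquad E(\eta_{k+1}^2|\F_k)\le\sigma_{max}^2\qquad\text{a.s.}
\end{equation}
By Jensen's inequality we may take $d_{max}\le\sigma_{max}$. An unknown $\theta^*\in\R^N$ is to be estimated from
\[
y_{k+1}=\phi_k^T\theta^*+\eta_{k+1}.
\]
The regressors need not be bounded or persistently exciting. We assume $N\ge2$, although all sufficient conditions and upper bounds also hold for $N=1$. The Euclidean and Frobenius norms are denoted by $\norm{\cdot}$, and the spectral norm by $\norm{\cdot}_2$.

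The analysis uses two elementary facts about real $2\times2$ matrices.

\begin{lemma}\label{lem:norm}
The spectral radius of $A\in\R^{2\times2}$ is less than $\rho>0$ if and only if $|\det A|<\rho^2$ and $|\tr A|<\rho+\det A/\rho$. In that case, $\norm{A}_2\le\rho$ if and only if
\[
(A_{12}-A_{21})^2\le(\rho+\det A/\rho)^2-(\tr A)^2,
\]
and the same equivalence holds with strict inequalities.
\end{lemma}
\begin{proof}
The first statement is the Jury criterion. The singular values $s_1\ge s_2$ satisfy $s_1s_2=|\det A|$ and $s_1^2+s_2^2=(\tr A)^2+(A_{12}-A_{21})^2-2\det A$. Hence $s_2<\rho$, and the right side of the displayed inequality minus its left side equals $(\rho^2-s_1^2)(\rho^2-s_2^2)/\rho^2$.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $A_0,A_1\in\R^{2\times2}$ have spectral radii less than $\rho$, and put $K_j=(\rho I-A_j)(\rho I+A_j)^{-1}$. If $\tr(K_0K_1)+2\sqrt{\det(K_0K_1)}\le0$, there are $\omega\in\R$ and $p_0,p_1\in\R^2$, not both zero, such that
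\begin{equation}\label{eq:rot}
A_1^Tp_1+iA_0^Tp_0=\rho e^{i\omega}(p_1+ip_0).
\end{equation}
\end{lemma}
\begin{proof}
Since $\det K_j>0$, the hypothesis shows that $K_0^TK_1^T$ has an eigenvalue $-s^2<0$. Let $b_1$ be a real eigenvector and $b_0=K_1^Tb_1/s$, so that $K_0^Tb_0=-sb_1$. Put $p_j=(I+K_j^T)b_j$. From $A_j^T(I+K_j^T)=\rho(I-K_j^T)$ we get
\[
p_1+ip_0=(1-is)(b_1+ib_0),\qquad A_1^Tp_1+iA_0^Tp_0=\rho(1+is)(b_1+ib_0).
\]
Take $e^{i\omega}=(1+is)/(1-is)$.
\end{proof}

\section{The High-order Tuner and Its Error Dynamics}\label{sec:HT}
Fix $\gamma>0$, $\mu>0$, $0<\beta<1$, and deterministic initial values $\theta_0,\vartheta_0$. With $\N_k=1+\norm{\phi_k}^2$, the measured gradient of the regularized loss is
\[
\nabla f_{k+1}(\theta)=\frac{\phi_k(\phi_k^T\theta-y_{k+1})}{\N_k}+\mu(\theta-\theta_0).
\]
The HT of \cite{Gaudio,McDonald} is the iteration
\begin{align*}
\bar\theta_k&=\theta_k-\gamma\beta\nabla f_{k+1}(\theta_k),\\
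\theta_{k+1}&=\bar\theta_k-\beta(\bar\theta_k-\vartheta_k),\\
\vartheta_{k+1}&=\vartheta_k-\gamma\nabla f_{k+1}(\theta_{k+1}).
\end{align*}
Throughout, we write $x_k=\theta_k-\theta^*$, $v_k=\vartheta_k-\theta^*$, $w_k=v_k-x_k$, and
\begin{gather*}
q=1-\beta,\qquad m=\gamma\beta\mu,\qquad h=\gamma\beta(1+\mu),\\
H_k=\mu I+\frac{\phi_k\phi_k^T}{\N_k},\qquad \xi_{k+1}=\mu x_0+\frac{\phi_k\eta_{k+1}}{\N_k}.
\end{gather*}
Then $\nabla f_{k+1}(\theta)=H_k(\theta-\theta^*)-\xi_{k+1}$. The matrix $\gamma\beta H_k$ has eigenvalue $m$ on $\phi_k^\perp$. Its eigenvalue along $\phi_k$ is the number $t\in[m,h)$ determined by $\norm{\phi_k}^2=(t-m)/(h-t)$.

Let $Z_k$ be the $2\times N$ matrix with rows $x_k^T$ and $\beta v_k^T$. If $\gamma\beta H_ku=tu$, the updates give
\begin{equation}\label{eq:dyn}
Z_{k+1}u=M(t)Z_ku+\gamma\beta\begin{pmatrix}q\\1-qt\end{pmatrix}\xi_{k+1}^Tu,
\qquad M(t)=\begin{pmatrix}qc&1\\-qtc&c\end{pmatrix}.
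\end{equation}
Here and below, $c$ stands for $1-t$.

Define the \emph{worst-case rate} $\rho^*$ as the infimum of all $\lambda>0$ for which there is a constant $C$ such that
\begin{equation}\label{eq:iss}
\norm{Z_k}\le C\Big(\lambda^k\norm{Z_0}+\sum_{j=1}^k\lambda^{k-j}\norm{\xi_j}\Big)
\end{equation}
for all $k$, all initial values, and all sequences $\phi_k,\eta_k$. We call the HT \emph{robustly stable} if $\rho^*<1$.

The characteristic polynomial of $M(t)$ is $\chi_t(\lambda)=\lambda^2-(1+q)c\lambda+qc$, and
\begin{equation}\label{eq:chi}
\chi_t(1-\delta)=t\big(1-(1+q)\delta\big)-\delta(\beta-\delta).
\end{equation}
Let $r(t)$ be the spectral radius of $M(t)$. By Lemma~\ref{lem:norm},
\[
r(t)<1\iff 0<t<\bar h:=\frac{2+2q}{1+2q}.
\]
For $t\le1$, the condition $r(t)<\rho$ consists of two affine inequalities in $t$, both true at $t=1$. Thus, when $m\le1$, $r(m)<\rho$ implies $r(t)<\rho$ on $[m,1]$.

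Whenever $r(m),r(t)\le\rho$, define
\begin{gather*}
R_\rho(t)=\rho-qc/\rho,\qquad \Delta_\rho(t)=\sqrt{(\rho+qc/\rho)^2-(1+q)^2c^2},\\
\Psi_\rho(t)=\big(R_\rho(t)+R_\rho(m)\big)^2-\beta^2(t-m)^2-\big(\Delta_\rho(t)-\Delta_\rho(m)\big)^2.
\end{gather*}
Expanding the squares gives
\begin{equation}\label{eq:id}
\beta^2c^2+\Delta_\rho(t)^2-R_\rho(t)^2=4qct.
\end{equation}

Our Lyapunov candidates are $\norm{SZ}^2$, where $S=\left(\begin{smallmatrix}b&0\\-a&2\end{smallmatrix}\right)$ and $b>0$. Put
\[
Q=a^2+b^2-2\beta ac+4qct.
\]
The off-diagonal entries of $SM(t)S^{-1}$ are $b/2$ and $(b^2-Q)/(2b)$. For $r(t)<\rho$, Lemma~\ref{lem:norm} therefore gives
\begin{equation}\label{eq:test}
\norm{SM(t)S^{-1}}_2\le\rho\iff|Q|\le2b\Delta_\rho(t),
\end{equation}
and likewise with strict inequalities. Applying \eqref{eq:dyn} in an orthonormal eigenbasis of $H_k$ and iterating, we also find that, for any invertible $2\times2$ matrix $S$,
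\begin{equation}\label{eq:upper}
\rho^*\le\max_{m\le t\le h}\norm{SM(t)S^{-1}}_2.
\end{equation}

\begin{proposition}\label{prop:tests}
The following statements hold.
\begin{enumerate}
\item If $h\le1$, $\rho\ge1/\sqrt2$, $r(m)<\rho$, and $\Psi_\rho>0$ on $[m,h]$, then $\rho^*<\rho$.
\item For arbitrary gains and any $t\in[m,h]$, we have $\rho^*\ge r(t)$. If $r(m),r(t)<\rho$ and $\Psi_\rho(t)\le0$, then $\rho^*\ge\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
Under the hypotheses of part 1, the Appendix constructs $a\in\R$ and $b>0$ such that $|Q|<2b\Delta_\rho$ on $[m,h]$. Part 1 then follows from \eqref{eq:test} and \eqref{eq:upper}.

For part 2, suppose that \eqref{eq:iss} holds with some $\lambda$. Taking $x_0=0$ and $\eta=0$ gives
\begin{equation}\label{eq:free}
\norm{Z_k}\le C\lambda^k\norm{Z_0}.
\end{equation}
For each fixed $k$ this survives the limit $\norm{\phi_j}\to\infty$, so it also applies to \eqref{eq:dyn} with $t=h$. A constant regressor now gives $M(t)^k(0,1)^T=O(\lambda^k)$. Since $(0,1)^T$ and $M(t)(0,1)^T$ span $\R^2$, we obtain $r(t)\le\lambda$.

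Next let $t_0=m$, $t_1=t$, $c_j=1-t_j$, and $A_j=M(t_j)$. With $D_j=\det(\rho I+A_j)>0$, the matrices of Lemma~\ref{lem:rot} satisfy
\[
K_j=\frac{\rho}{D_j}\left[R_\rho(t_j)I-\begin{pmatrix}-\beta c_j&2\\-2qt_jc_j&\beta c_j\end{pmatrix}\right],\qquad \sqrt{\det K_j}=\frac{\rho\Delta_\rho(t_j)}{D_j}.
\]
Consequently $\tr(K_0K_1)+2\sqrt{\det(K_0K_1)}$ equals $\rho^2/(D_0D_1)$ times
\[
2R_\rho(m)R_\rho(t)+2\beta^2c_0c_1+2\Delta_\rho(m)\Delta_\rho(t)-4q(c_0t_0+c_1t_1).
\]
By \eqref{eq:id}, this expression is $\Psi_\rho(t)$. If it is nonpositive, we obtain $\omega,p_0,p_1$ satisfying \eqref{eq:rot}. The second entry of $p=p_1+ip_0$ is nonzero, for otherwise the second row of \eqref{eq:rot} would make the first entry zero as well.

Identify a plane in $\R^N$ with $\mathbb C$. Let $\phi_k$ point along $u_k=e^{-ik\omega}$, with the norm that gives the eigenvalue $t$. Let $P_k$ be the $2\times N$ matrix whose rows are the two entries of $\rho^{1-k}e^{i(1-k)\omega}p$, regarded as vectors in this plane. On the orthonormal pair $u_k,iu_k$, the matrix $\rho^kP_{k+1}$ takes the values $p_1,p_0$. By \eqref{eq:rot}, $\rho^kP_k$ takes the values $A_1^Tp_1,A_0^Tp_0$. Hence \eqref{eq:dyn} gives
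\begin{equation}\label{eq:pair}
\langle P_{k+1},Z_{k+1}\rangle=\langle P_k,Z_k\rangle+\rho^{-k}g_k^T\xi_{k+1},\qquad \norm{P_k}=\rho^{-k}\norm{P_0},
\end{equation}
where $g_k$ is a bounded deterministic sequence. With $x_0=0$ and $\eta=0$, the pairing is constant, and it is nonzero for a suitable $v_0$. Then $\norm{Z_k}$ is at least a positive multiple of $\rho^k$, and \eqref{eq:free} forces $\lambda\ge\rho$.
\end{proof}

\section{Stability and Convergence}\label{sec:stability}
Section~\ref{sec:bound} identifies the stabilizing gains. Section~\ref{sec:converge} treats the speed of convergence and the error that remains.

\subsection{Stability Region of the High-order Tuner}\label{sec:bound}
\begin{theorem}\label{thm:main}
Let $\mu>0$, $0<\beta<1$, and $0<\gamma\beta(1+\mu)\le1$. With $\Delta_1(t)=\sqrt{t(2+2q-(1+2q)t)}$, put
\[
\psi=\min_{m\le t\le h}\Big\{\big(2\beta+q(t+m)\big)^2-\beta^2(t-m)^2-\big(\Delta_1(t)-\Delta_1(m)\big)^2\Big\}.
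\]
The HT is robustly stable if and only if $\psi>0$. Moreover:
\begin{enumerate}
\item If $\psi>0$, there are $C$ and $\lambda<1$, depending only on the gains, such that for all regressors and all noise satisfying \eqref{eq:noise},
\[
\big(E\norm{Z_k}^2\big)^{1/2}\le C\big(\lambda^k\norm{Z_0}+\norm{\theta_0-\theta^*}+\sigma_{max}\big).
\]
On each sample path, $\theta,\vartheta\in\ell_\infty$ if and only if $\{\phi_k\eta_{k+1}/\N_k\}\in\ell_\infty$.
\item If $\psi<0$, there are $\rho>1$ and a deterministic regressor of constant norm, rotating uniformly in a plane, with the following property. For every $\theta_0$, every fixed noise process satisfying \eqref{eq:noise}, and Lebesgue-almost every $\vartheta_0$, we have $\liminf_k\rho^{-k}\norm{Z_k}>0$ with probability one.
\end{enumerate}
\end{theorem}
\begin{proof}
The function being minimized is $\Psi_1$, and $r(t)<1$ on $[m,h]$. The equivalence is therefore Proposition~\ref{prop:tests} with $\rho=1$. We treat the two further statements in turn.
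\begin{enumerate}
\item Since $\norm{\xi_j}\le\mu\norm{x_0}+|\eta_j|/2$, the moment bound follows from \eqref{eq:iss} and Minkowski's inequality. By \eqref{eq:iss}, $Z$ is bounded whenever $\xi$ is. The converse follows from
\begin{equation}\label{eq:invert}
q\gamma\beta\,\xi_{k+1}=x_{k+1}-q(I-\gamma\beta H_k)x_k-\beta v_k.
\end{equation}
\item By continuity, $\Psi_\rho(t)<0$ for some $\rho>1$ and $t\in(m,h)$. Use the regressor that led to \eqref{eq:pair}. The series $\sum_k\rho^{-k}g_k^T\xi_{k+1}$ converges absolutely a.s., because $E\norm{\xi_k}$ is bounded, and it does not depend on $\vartheta_0$. The number $\langle P_0,Z_0\rangle$ is a nonconstant affine function of $\vartheta_0$. By Fubini's theorem, for almost every $\vartheta_0$ the limit of $\langle P_k,Z_k\rangle$ is a.s.\ nonzero. The Cauchy--Schwarz inequality completes the proof.\qedhere
\end{enumerate}
\end{proof}

In particular, bounded noise gives bounded estimates when $\psi>0$. On the other hand, \eqref{eq:invert} shows that a constant nonzero regressor and independent standard Gaussian noise give a.s.\ unbounded estimates, whatever the gains. The almost sure assertion of \cite[Theorem 4.1]{McDonald} therefore cannot hold under \eqref{eq:noise} alone. The step that fails there infers $E(\max\{V_{k+1}-K,0\}|\F_k)=0$ from $E(V_{k+1}|\F_k)\le K$.

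\begin{corollary}\label{cor:simple}
The HT is robustly stable if $h\le1$ and
\[
\gamma\le\beta\big(\sqrt{1+\mu}+\sqrt\mu\big)^2.
\]
For each $\mu>0$, the factor $(\sqrt{1+\mu}+\sqrt\mu)^2$ is the largest possible.
\end{corollary}
\begin{proof}
The condition says that $\sqrt h-\sqrt m\le\beta$. Let $t\in[m,h]$.
\begin{enumerate}
\item $\Delta_1(t)\le\Delta_1(m)$: The function $\Delta_1$ is concave and $\Delta_1'(1)=-q$, so $\Delta_1(m)-\Delta_1(t)\le q(t-m)$. Hence $\Psi_1(t)\ge3\beta^2>0$. This case uses only $t\le1$.
\item $\Delta_1(t)>\Delta_1(m)$: Since $\Delta_1(t)/\sqrt t$ decreases, $\Delta_1(t)-\Delta_1(m)\le\sqrt{4-2\beta}\,(\sqrt t-\sqrt m)$. Also $(t-m)^2\le t-m\le2\beta$. Hence $\Psi_1(t)>4\beta^2-2\beta^3-(4-2\beta)\beta^2=0$.
\end{enumerate}
Finally, if $\gamma=\kappa\beta$ and $\beta\to0$, then $\Psi_1(h)/\beta^2\to4-4\kappa(\sqrt{1+\mu}-\sqrt\mu)^2$. This is negative for every larger factor $\kappa$.
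\end{proof}

For $\mu<1$, this corollary already allows a gain at least eight times that of \eqref{eq:old}. For fixed $\mu$, the ratio tends to infinity as $\beta\to0$.

We now drop the assumption $h\le1$. Let $h^*(\beta)$ be the supremum of those $\hat h\in(0,\bar h]$ for which some $\tau\in(0,1)$ satisfies
\begin{equation}\label{eq:cubic}
t\big(\beta^2\tau+q(1-t)\big)^2\le\beta^2\tau(1-\tau)\big(2+2q-(1+2q)t\big)\qquad\text{for all }t\in[0,\hat h].
\end{equation}
The function $\beta+2q^2-4\beta\sqrt q$ of $\beta$ is strictly decreasing on $(0,3/5]$ and changes sign there. Denote its zero by $\beta_0=0.367\ldots$

\begin{theorem}\label{thm:all}
Let $0<\beta<1$ and $\gamma>0$.
\begin{enumerate}
\item For every $\mu>0$ with $\gamma\beta(1+\mu)<h^*(\beta)$, the HT is robustly stable.
\item If $\gamma\beta>h^*(\beta)$, robust stability fails for all sufficiently small $\mu>0$.
\item For $\beta<\beta_0$,
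\begin{equation}\label{eq:root}
h^*(\beta)=\frac{4\beta^2}{\beta+2q^2+\sqrt{(\beta+2q^2)^2-16q\beta^2}}.
\end{equation}
For $\beta\ge\beta_0$ we have $h^*(\beta)\ge1$. For $\beta\ge3/5$ we have $h^*(\beta)=\bar h$, and for every $\mu>0$ the HT is then robustly stable if and only if $h<\bar h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $a=2\beta\tau$ and $b=2\beta\sqrt{\tau(1-\tau)}$. Then $Q=4t(\beta^2\tau+qc)$ and $\norm{SZ}^2=4\beta^2U_\tau$, where
\[
U_\tau=(1-\tau)\norm v^2+\tau\norm w^2.
\]
Up to scale, $U_{1/2}$ is the Lyapunov function of \cite{Gaudio,McDonald}. A free weight was also used in \cite{Gibson}. By \eqref{eq:test}, for $0<t<\bar h$ the inequality in \eqref{eq:cubic} holds exactly when $M(t)$ does not increase $U_\tau$.

\emph{Part 1.} Choose $\hat h>h$ and $\tau$ satisfying \eqref{eq:cubic}. The difference of the two sides is a cubic that does not change sign on $[0,\hat h]$, so it has at most one zero $t_*$ in $(0,\hat h)$. Thus $M(t)$ strictly decreases $U_\tau$ for all $t\in[m,h]\setminus\{t_*\}$. If $t_*$ exists, then $r(t_*)<1$, so some positive definite form $U'$ is strictly decreased by $M(t)$ for all $t$ near $t_*$. By compactness, $U_\tau+\epsilon U'$ is strictly decreased for all $t\in[m,h]$ when $\epsilon>0$ is small. Now apply \eqref{eq:upper}.

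\emph{Part 2.} If $h^*=\bar h$, then $\rho^*\ge r(h)\ge1$. Otherwise fix $\hat h$ with $h^*<\hat h<\min\{\gamma\beta,\bar h\}$. Call a pair $(t,\nu)\in(0,\hat h]\times\R$ a \emph{move}. In the scalar coordinates $(v,w)$, the matrix $M(t)$ sends $(\nu,1)$ to $(\nu',\kappa)$, where
\[
\nu'=\nu-\frac t\beta x',\qquad\kappa=\nu'-x',\qquad x'=(1-qt)\nu-qc.
\]
For every $\tau\in(0,1)$, condition \eqref{eq:cubic} fails, so some move satisfies
\begin{equation}\label{eq:gain}
(1-\tau)(\nu'^2-\nu^2)+\tau(\kappa^2-1)>0.
\end{equation}
Since $\kappa$ is a nonconstant polynomial in $(t,\nu)$, we can also arrange that $|\kappa|\notin\{0,1\}$.

Let $I_+$ be the set of $\tau\in(0,1)$ for which \eqref{eq:gain} holds for a move with $|\kappa|>1$. Define $I_-$ likewise with $0<|\kappa|<1$. These sets are open and cover $(0,1)$. A move with $t$ small and then $\nu$ large has $|\kappa|>1$, so $I_+$ contains all $\tau$ near $1$. A move with $\nu=q/2$ and $t$ small has $\nu'>\nu$ and $\kappa$ near $q$, so $I_-$ contains all $\tau$ near $0$. By connectedness there is $\tau\in I_+\cap I_-$. Fix it, together with corresponding moves $(t_\pm,\nu_\pm)$, and put $D=2\max\{|\kappa_+|,1/|\kappa_-|\}$.

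Let $\epsilon>0$ be small, $0<\mu\le\epsilon^3$, and $\eta=0$, so that $m<t_\pm<h$. Work in a plane, starting from $w_0\perp v_0$ and $\norm{w_0}=\epsilon\norm{v_0}>0$. At step $k$, let $(t,\nu)$ be the $+$ move if $\norm{w_k}\le\epsilon\norm{v_k}$, and the $-$ move otherwise. Let $n$ be the unit vector along $v_k-\nu w_k$. Choose $\phi_k$ along a unit vector $u\perp n$, with the norm that gives the eigenvalue $t$. We prove by induction that
\begin{equation}\label{eq:inv}
\frac\epsilon D\le\frac{\norm{w_k}}{\norm{v_k}}\le D\epsilon,\qquad|v_k^Tw_k|\le\epsilon^{3/2}\norm{v_k}^2,\qquad U_{\tau,k}\ge U_{\tau,0}.
\end{equation}
All implied constants below are independent of $k$, $\epsilon$, and $\mu$.

Rescale so that $\norm{v_k}=1$. By \eqref{eq:inv}, $\norm{x_0}=O(1)$, so $\xi_{k+1}=O(\epsilon^3)$. With $s=u^Tw_k$, we have
\[
u^Tv_k=\nu s,\quad n^Tv_k=1+O(\epsilon^2),\quad n^Tw_k=v_k^Tw_k+O(\epsilon^2),\quad|s|=\norm{w_k}(1+O(\epsilon)).
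\]
Since $M(0)$ sends $(v,w)$ to $(v,qw)$ and $m=O(\epsilon^3)$, equation \eqref{eq:dyn} gives
\[
v_{k+1}=\nu'su+(n^Tv_k)n+O(\epsilon^3),\qquad w_{k+1}=\kappa su+q(n^Tw_k)n+O(\epsilon^3).
\]
The ratio $\norm w/\norm v$ is thus multiplied by $|\kappa|(1+O(\epsilon))$, and $v_{k+1}^Tw_{k+1}=qv_k^Tw_k+O(\epsilon^2)$. For small $\epsilon$ this preserves the first two conditions in \eqref{eq:inv}. The increment of $U_\tau$ is $s^2$ times the left side of \eqref{eq:gain}, plus $O(\epsilon^3)$. Hence $U_{\tau,k+1}\ge(1+C_0\epsilon^2)U_{\tau,k}$ with $C_0>0$, which closes the induction. The estimates diverge although $\xi$ is constant, so the HT is not robustly stable.

\emph{Part 3.} Setting $m=0$ in $\Psi_1$ gives the polynomial
\[
\Psi^0(t)=4qt^2-2(\beta+2q^2)t+4\beta^2.
\]
For $0<m\le t\le1$, the inequality $\Psi^0(t)\ge0$ implies $\Psi_1(t)>0$. Indeed, $\Psi_1(t)>\Psi^0(t)$ when $\Delta_1(t)>\Delta_1(m)$, and the other case was settled in the proof of Corollary~\ref{cor:simple}.

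If $\beta<\beta_0$, then $\Psi^0$ has two distinct positive roots. The smaller one, $t_-<\beta/\sqrt q<1$, is the right side of \eqref{eq:root}. Theorem~\ref{thm:main} gives robust stability for $h\le t_-$. If $\gamma\beta>t_-$, take $t$ slightly larger than $t_-$. For small $\mu$ we have $t\in[m,h]$ and $\Psi_1(t)<0$, so $\rho^*\ge1$. Comparison with parts 1 and 2 gives $h^*=t_-$. If $\beta_0\le\beta\le3/5$, then $\Psi^0\ge0$ everywhere. All gains with $h\le1$ are then robustly stable, and part 2 gives $h^*\ge1$.

If $\beta\ge3/5$, take $\tau=q/(\beta^2(1+2q))\le50/81$. Then $\beta^2\tau+qc=q(\bar h-t)$, and \eqref{eq:cubic} with $\hat h=\bar h$ reduces to $qt(\bar h-t)\le1-\tau$. This holds because $q\bar h^2/4\le q/(1+q)\le2/7<31/81$. Thus $h^*=\bar h$. Finally, $h\ge\bar h$ implies $\rho^*\ge r(h)\ge1$.
\end{proof}

The threshold is discontinuous in the momentum: at $\beta_0$ it jumps from $\beta_0/\sqrt{1-\beta_0}=0.46\ldots$ to at least $1$.

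\subsection{Convergence Rate and Residual Error}\label{sec:converge}
The explicit statements in this section use the range
\begin{equation}\label{eq:range}
0<\mu\le1,\qquad0<\gamma\le\beta/5,
\end{equation}
which contains \eqref{eq:old}. We also need the following bound, valid for all gains:
\begin{equation}\label{eq:slow}
r(m)\ge1-2\gamma\mu.
\end{equation}
To see it, let $\lambda_1,\lambda_2$ be the eigenvalues of $M(m)$. The numbers $1-\lambda_j$ have product $m$ and sum $\beta+(1+q)m\ge\beta$. One of them therefore has modulus at most $2m/\beta$.

\begin{theorem}\label{thm:rate}
Let $h\le1$ and $\rho\ge1/\sqrt2$. Then $\rho^*<\rho$ if and only if $r(m)<\rho$ and $\Psi_\rho>0$ on $[m,h]$. Under \eqref{eq:range},
\[
\rho^*=r(m)=\frac{(2-\beta)(1-m)+\sqrt{(1-m)\big(\beta^2-(2-\beta)^2m\big)}}2<1-\gamma\mu.
\]
\end{theorem}
\begin{proof}
The equivalence follows from Proposition~\ref{prop:tests}, since $r(m)<\rho$ implies $r(t)<\rho$ on $[m,h]$.

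Under \eqref{eq:range} we have $m\le\beta^2/5$ and $\gamma\mu\le\beta/5$. By \eqref{eq:chi}, $\chi_m(1-0.29\beta)<0$ and $\chi_m(1-\gamma\mu)=(q\gamma\mu)^2>0$. Hence the eigenvalues of $M(m)$ are real and positive, $r(m)$ is given by the displayed formula, and
\begin{equation}\label{eq:loc}
1/\sqrt2<1-0.29\beta<r(m)<1-\gamma\mu.
\end{equation}
Put $\rho=r(m)$ and $c_0=1-m$. Then $\Delta_\rho(m)=0$, and $R_\rho(m)$ is the difference of the two eigenvalues. Therefore
\[
R_\rho(m)^2>c_0(\beta^2-4m)\ge c_0\gamma\beta=c_0(h-m).
\]
For $t\in[m,h]$, the number $\Delta_\rho(t)^2$ is the product of the two factors $\rho+qc/\rho\mp(1+q)c$. The first equals $\rho(t-m)/c_0\le t-m$, and the second is at most $2(1+q)c_0$. Since $t-m\le c_0$,
\[
\Delta_\rho(t)^2+\beta^2(t-m)^2\le(4-2\beta+\beta^2)c_0(t-m)<4R_\rho(m)^2\le\big(R_\rho(t)+R_\rho(m)\big)^2.
\]
Thus $\Psi_\rho>0$ on $[m,h]$, and by continuity this persists for all slightly larger $\rho$. It follows that $\rho^*\le r(m)$. The reverse inequality is in Proposition~\ref{prop:tests}.
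\end{proof}

The transient of the squared error thus decays asymptotically by a factor smaller than $(1-\gamma\mu)^2$ per step. The factor in \cite[Theorem 4.2]{McDonald} exceeds $1-\frac58\gamma\mu\beta$.

Acceleration with time-varying regressors was left open in \cite{McDonald}. For constant regressors, it is obtained in \cite{Gaudio} with Nesterov's tuning $h=1$, $\beta=2\sqrt m/(1+\sqrt m)$, which gives a rate $1-\Theta(\sqrt\mu)$. The next result shows that such a rate is impossible in the worst case.

\begin{corollary}\label{cor:noacc}
If $\mu\le1/200$, then $\rho^*\ge1-18\mu$ for all $\gamma>0$ and $0<\beta<1$. If $\mu\le1/80$, Nesterov's tuning has $\psi<0$, and so diverges for a uniformly rotating regressor.
\end{corollary}
\begin{proof}
For $t\le1/3$ we have $\Delta_1(t)\ge\sqrt{(5+4q)t/3}\ge(2+q)\sqrt{t/3}$ and $qt\le q\sqrt{t/3}$. Also $\Delta_1(m)\le2\sqrt m$. Hence, for $m\le t\le1/3$,
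\begin{equation}\label{eq:nec}
\Psi_1(t)\ge0\implies\sqrt{t/3}\le\beta+\sqrt m+m/2.
\end{equation}
Nesterov's tuning with $\mu\le1/80$ has $\sqrt m\le1/9$ and $\beta\le1/5$. The conclusion of \eqref{eq:nec} then fails at $t=1/3$, which proves the second claim.

For the first claim we may assume $\rho^*<1$. Then $h<\bar h<2$ and $m<h/200<1/100$. By Proposition~\ref{prop:tests}, \eqref{eq:nec} applies at $t=\min\{h,1/3\}$, and gives $\sqrt{t/3}\le\beta+1.05\sqrt m$. If $h\ge1/3$, this yields $\beta>2/9$. If $h<1/3$, it yields $\beta>\sqrt h/2$. In both cases $\gamma<h/\beta<9$, and the claim follows from $\rho^*\ge r(m)$ and \eqref{eq:slow}.
\end{proof}

It remains to find the size of the residual error. Let $W_k=\norm{\vartheta_k-\theta^*}^2+\norm{\theta_k-\vartheta_k}^2$, which is $\gamma$ times the Lyapunov function of \cite{McDonald}.

\begin{theorem}\label{thm:size}
Assume \eqref{eq:noise} and \eqref{eq:range}, and put
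\[
\Gamma=8\norm{\theta_0-\theta^*}^2+\frac{8d_{max}^2}\mu+\frac{\gamma\sigma_{max}^2}\mu.
\]
Then $\sqrt{EW_k}\le(1-\gamma\mu/2)^k\sqrt{W_0}+\sqrt\Gamma$ for all $k$. If $N\ge3$, there are adapted regressors and noise satisfying \eqref{eq:noise} for which $\liminf_kEW_k\ge\Gamma/100$.
\end{theorem}
\begin{proof}
Let $t\in[m,h]$, $\alpha=t/\beta\in[\gamma\mu,2\beta/5]$, and $\rho=1-\alpha/2$. By \eqref{eq:chi} and $\beta(1+q)\le1$,
\[
\chi_t(\rho)\ge\alpha\beta/2-\alpha^2/4\ge\alpha^2.
\]
Since also $0<qc<1-\alpha<\rho^2$, we have $r(t)<\rho$. Using $c\ge q$,
\[
\Delta_\rho(t)^2=\frac{\chi_t(\rho)\chi_t(-\rho)}{\rho^2}\ge\alpha^2\big(1+(1+2q)c\big)\ge\alpha^2(1+q^2)^2.
\]
For $a=b=\beta$ we have $\norm{SZ}^2=2\beta^2W$ and $Q/(2b)=\alpha(\beta^2+2qc)\in[0,\alpha(1+q^2)]$. By \eqref{eq:test}, $M(t)$ contracts $\sqrt W$ by the factor $1-\alpha/2$.

Split the solution of \eqref{eq:dyn} into the response to $Z_0$ and the response to $\xi$, keeping the same regressors in both. The first contributes at most $(1-\gamma\mu/2)^k\sqrt{W_0}$. Let $W_k'$ be the value of $W$ on the second. In the coordinates $(v,w)$, the forcing in \eqref{eq:dyn} is $\gamma(1-qt,\,1-qt-q\beta)\,\xi_{k+1}^Tu$, whose squared norm is at most $2\gamma^2(\xi_{k+1}^Tu)^2$.

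Put $\bar\xi=E(\xi_{k+1}|\F_k)$, so that $E(\norm{\xi_{k+1}-\bar\xi}^2|\F_k)\le\sigma_{max}^2/4$. In each eigendirection of $H_k$, apply $\norm{p+p'}^2\le\norm p^2/(1-\alpha/2)+2\norm{p'}^2/\alpha$ to the conditional mean of the next state. Since $\alpha/\gamma$ is the corresponding eigenvalue of $H_k$, summing over directions gives
\[
E(W'_{k+1}|\F_k)\le(1-\gamma\mu/2)W_k'+4\gamma\,\bar\xi^TH_k^{-1}\bar\xi+\gamma^2\sigma_{max}^2/2.
\]
With $d=E(\eta_{k+1}|\F_k)$,
\[
\bar\xi^TH_k^{-1}\bar\xi=\max_{z\in\R^N}\Big\{\mu\big(2z^Tx_0-\norm z^2\big)+\frac{2d\,z^T\phi_k-(z^T\phi_k)^2}{\N_k}\Big\}\le\mu\norm{x_0}^2+d_{max}^2.
\]
As $W_0'=0$, it follows that $EW_k'\le\Gamma$. Minkowski's inequality gives the upper bound.

For the lower bound we use two examples.
\begin{enumerate}
\item Let $\eta_k=d_{max}$, and let $\phi_k=\phi$ be constant, with $\phi\perp x_0$ and $\norm\phi^2=\mu/(1+\mu)$. Then $x_k$ and $v_k$ tend to $H_0^{-1}\xi_1=x_0+\phi\,d_{max}/(2\mu)$. Hence $\lim W_k\ge\norm{x_0}^2+d_{max}^2/(8\mu)$.
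\item Let $\eta_k=\pm\sigma_{max}$ with independent fair signs. Let $\phi_k$ be a unit vector orthogonal to $x_k$ and to the value that $x_{k+1}$ would take if $\phi_k$ were zero. Each update is then the update with zero regressor plus the term of \eqref{eq:dyn} that is linear in $\eta_{k+1}$, where $t=m+\gamma\beta/2$.

Put $\lambda=r(m)$ and $\kappa=(1-m-\lambda)/\beta$. By \eqref{eq:loc}, $0<\kappa<0.29$. Since $(-\beta\kappa,1)$ is a left eigenvector of $M(m)$ for $\lambda$, the vector $e_k=v_k-\kappa x_k$ satisfies
\[
e_{k+1}=\lambda e_k+\text{const}+\tfrac\gamma2(1-qt-\kappa q\beta)\phi_k\eta_{k+1}.
\]
Here $qt+\kappa q\beta\le q\beta\le1/4$, and $\norm{e_k}^2=\norm{(1-\kappa)v_k+\kappa w_k}^2\le W_k$. Orthogonality of martingale differences and \eqref{eq:slow} give
\[
\liminf_kEW_k\ge\frac{9\gamma^2\sigma_{max}^2}{64(1-\lambda^2)}\ge\frac{9\gamma\sigma_{max}^2}{256\mu}.
\]
\end{enumerate}
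The number $\Gamma$ is at most $64+256/9<100$ times the larger of these two lower bounds.
\end{proof}

In the same normalization, the bound of \cite[Theorem 4.2]{McDonald} contains terms that exceed the three terms of $\Gamma$ by factors of order $\beta^{-2}$, $(\gamma\mu\beta^2)^{-1}$, and $\beta^{-1}$, respectively.

\section{Conclusions}\label{sec:conclusion}
In the standard step-size range, robust stability of the high-order tuner is decided by one explicit scalar inequality. When it holds, a quadratic Lyapunov function controls the estimates for all regressors and noise. When it fails, a uniformly rotating regressor prevents exponential convergence. The same test gives the worst-case rate, and shows that constant gains cannot produce acceleration against arbitrary regressors.

Two cases are not fully settled. The first is the exact boundary for a fixed $\mu$ when $\beta<3/5$ and $\max\{1,h^*(\beta)\}\le h<\bar h$, a window narrower than a factor of two in $\gamma$. The second is the value of $\rho^*$ when it is below $1/\sqrt2$ or when $h>1$. Extensions to non-quadratic losses and to regressors with a limited speed of rotation are also of interest.

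\section{Appendix}
We construct the pair $(a,b)$ used in part 1 of Proposition~\ref{prop:tests}.

\begin{proof}
Drop the subscript $\rho$, and regard $R$, $\Delta$, and $Q$ as functions of $c$. The range of interest is $[c_1,c_0]$, where $c_1=1-h\ge0$ and $c_0=1-m<1$. Since $r(t)<\rho$ on $[m,1]$, both $R$ and $\Delta$ are positive on $[0,c_0]$. From $(1+q)^2\ge4q^2\ge2q^2/\rho^2$ we get
\begin{equation}\label{eq:height}
\Delta(c)^2=\rho^2+2qc-\big((1+q)^2-q^2/\rho^2\big)c^2\le2\rho^2-R(c)^2\le2\rho^2.
\end{equation}
Write $\zeta=(a,b)$ and $O(c)=(\beta c,\Delta(c))$. By \eqref{eq:id},
\begin{align*}
F(\zeta,c)&:=Q-2b\Delta=\norm{\zeta-O(c)}^2-R(c)^2,\\
G(\zeta,c)&:=Q+2b\Delta=(a-\beta c)^2+(b+\Delta(c))^2-R(c)^2.
\end{align*}
We need a point with $b>0$ and $F<0<G$ on $[c_1,c_0]$. The set $\{F(\cdot,c)<0\}$ is an open disc. The hypothesis $\Psi_\rho>0$ says that each of these discs meets the one belonging to $c_0$.

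Let $\varepsilon(\zeta)=\max_{c_1\le c\le c_0}F(\zeta,c)$, and let $\A(\zeta)$ be the set of maximizers. The function $\varepsilon$ is convex and coercive. By Danskin's formula, its subdifferential at $\zeta$ is the convex hull of the vectors $2(\zeta-O(c))$ with $c\in\A(\zeta)$.

\emph{Step 1. If $0<b\le\sqrt2\rho$, $\varepsilon(\zeta)\ge0$, and $a/\beta$ lies in the convex hull of $\A(\zeta)$, then $\A(\zeta)$ contains at most one point other than $c_0$.}

Suppose that $c',c''\in\A$ with $c'<c''<c_0$. Consider the quartic polynomial
\[
\Pi(c)=(Q-\varepsilon)^2-4b^2\Delta^2,\qquad Q=a^2+b^2+(4q-2\beta a)c-4qc^2.
\]
On $[0,c_0]$ it equals $(F-\varepsilon)(F-\varepsilon+4b\Delta)$. It therefore vanishes on $\A$ and is nonpositive near $c''$, which is interior to $[c_1,c_0]$. It follows that
\[
\Pi(c)=16q^2(c-c')(c-c'')^2(c-c''')\qquad\text{for some }c'''\ge c''.
\]
All four roots are nonnegative. Let $s$ be their sum. Every point of $\A$ is a root lying in $[0,1]$, so $0\le a\le\beta\min\{1,s\}$. Comparing coefficients of $c^3$ gives $\beta a=q(2-s)$. Hence
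\begin{equation}\label{eq:aupper}
a^2\le qs(2-s),\qquad a^2\le\beta^2s^2,\qquad a^2\le\min\{q,\beta^2\}\le2/5.
\end{equation}

On $[0,c']$ we have $\Pi\ge0$, so $|Q-\varepsilon|\ge2b\Delta>0$ there. Since $Q-\varepsilon$ is positive at $c'$, its value $\nu=a^2+b^2-\varepsilon$ at $c=0$ satisfies $\nu\ge2b\rho$. With $B=b/\rho$, this gives
\begin{equation}\label{eq:alower}
a^2\ge\rho^2B(2-B)\ge\tfrac12B(2-B).
\end{equation}
The coefficient of $c$ in $\Pi$ is $4q\nu s-8qb^2$. It is nonpositive because the roots are nonnegative. Thus $s\le2b^2/\nu\le B$. There are two cases.
\begin{enumerate}
\item $B\le1$: The first two bounds in \eqref{eq:aupper} give $a^2\le\min\{q,\beta^2\}B(2-B)\le\frac25B(2-B)$, contradicting \eqref{eq:alower}.
\item $1<B\le\sqrt2$: Now \eqref{eq:alower} gives $a^2\ge\sqrt2-1>2/5$, contradicting \eqref{eq:aupper}.
\end{enumerate}

\emph{Step 2. The discs have a common point with $b>0$.}

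Let $\zeta_0=(a_0,b_0)$ minimize $\varepsilon$. Then $\zeta_0$ is a convex combination of the centers $O(c)$ with $c\in\A(\zeta_0)$. In particular, $0<b_0\le\sqrt2\rho$ by \eqref{eq:height}. If $\varepsilon(\zeta_0)\ge0$, Step 1 gives $\A(\zeta_0)\subset\{c,c_0\}$ for some $c$. The same optimality condition then shows that $\zeta_0$ minimizes $\max\{F(\cdot,c),F(\cdot,c_0)\}$, with minimum value $\varepsilon(\zeta_0)$. But that minimum is negative, because the two discs meet. Hence $\varepsilon(\zeta_0)<0$.

\emph{Step 3. Some common point also satisfies $G>0$.}

Let $\zeta_1=(a,b)$ maximize $b$ on the compact set $\{\varepsilon\le0\}$, so that $b\ge b_0$. No point at height $b$ has $\varepsilon<0$. Hence $\varepsilon(\zeta_1)=0$ and $a$ minimizes $\varepsilon(\cdot,b)$, so $a/\beta$ lies in the convex hull of $\A(\zeta_1)$.

Suppose that $G(\zeta_1,c_0)\le0$. Then $b<R(c_0)<\rho$, and $c_0\notin\A(\zeta_1)$ because $F<G$. By Step 1, $\A(\zeta_1)$ is a single point $c$. Thus $a=\beta c$ and $b=\Delta(c)\pm R(c)$. Since $\zeta_0$ lies in the open disc belonging to $c$, we have $b\ge b_0>\Delta(c)-R(c)$. Therefore $b=\Delta(c)+R(c)>R(c_0)$, a contradiction.

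So $G(\zeta_1,c_0)>0$. Take $\zeta$ on the open segment from $\zeta_1$ to $\zeta_0$, close to $\zeta_1$. Then its second coordinate is positive, $G(\zeta,c_0)>0$, and $\varepsilon(\zeta)<0$ by convexity. Finally, $G(\zeta,\cdot)$ is concave on $[0,c_0]$, since $Q$ is concave and $\Delta$ is the geometric mean of two positive affine functions. It is positive at $0$ and at $c_0$, and hence on $[c_1,c_0]$.
\end{proof}

\end{document}
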